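# Maintaining ε-Kernels Explicitly in Dynamic Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ε-kernel of a point set is a subset that preserves the width in every direction up to a factor $1-\varepsilon$. Chan [SoCG 2016] showed how to recover one from a small sketch of a stream of insertions and deletions in $[U]^d$, in $(\varepsilon^{-1}\log U)^{\Theta(d)}$ time per recovery. We show that the kernel can be kept current after every update, in amortized time whose exponents do not depend on the dimension.

For any constants $d\ge2$ and $\gamma>0$, we maintain an ε-kernel of size $O(\varepsilon^{-(d-1)/2-\gamma})$ with $O(\varepsilon^{-1/2-\gamma}\log^{2+\gamma}U)$ amortized update time and $O(\varepsilon^{-(d+1)/2-\gamma}\log^{d+2}U)$ words of space. The algorithm is Monte Carlo, and these bounds are for constant error probability at each moment. We assume that the stream is fixed in advance, that multiplicities stay nonnegative, and that $1/\varepsilon$ and the number of points are at most $U^{O(1)}$.

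**Keywords and phrases** coresets, dynamic streams, update time, Macbeath regions, polynomial method

## 1 Introduction

For a finite set $S\subset\mathbb R^d$ and a vector $\xi$, write $w(S,\xi)=\max_{s\in S}\xi\cdot s-\min_{s\in S}\xi\cdot s$. A subset $Q\subseteq S$ is an *ε-kernel* if $w(Q,\xi)\ge(1-\varepsilon)w(S,\xi)$ for every $\xi$.

Agarwal, Har-Peled, and Varadarajan [1] proved that $O(\varepsilon^{-(d-1)/2})$ points always suffice in constant dimension. They used kernels to approximate the width, the smallest bounding box, and many other measures of extent. When all $n$ points can be stored, a kernel can be maintained under insertions and deletions in $O(\varepsilon^{-(d-1)/2}+\log n)$ time per update [2].

We consider the *dynamic streaming* (strict turnstile) model. Points of $[U]^d=\{0,\dots,U-1\}^d$ are inserted and deleted, multiplicities never become negative, and there is no room to store the set.

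**The polynomial method.** Andoni and Nguyen [4] approximated the width in this model by storing low-degree moments of the points. Chan [9] extracted actual points from such sketches and obtained the first two rows below. We know of no later improvement to his time bounds. Recent related work treats multiple passes [11] or high dimensions [16].

The table omits arbitrarily small exponents and factors of $\log\log U$ and $\log(1/\varepsilon\delta)$, where $\delta$ is the error probability.

| | words of space | update time | time to compute a kernel |
|---|---|---|---|
| [9, Theorem 6] | $\varepsilon^{-(d+1)}\log^{2d+3}U$ | $\varepsilon^{-(d+1)}\log^{2d+3}U$ | $\varepsilon^{-(2d+1)}\log^{2d+3}U$ |
| [9, Theorem 6] | $\varepsilon^{-(d+1)}\log^{3d+4}U$ | $\varepsilon^{-1}\log^3U$, expected | $\varepsilon^{-2d}\log^{3d+4}U$ |
| Theorem 10(a) | $\varepsilon^{-(d+1)/2}\log^{d+2}U$ | $\varepsilon^{-1/2}\log^2U$, amortized | none: it is kept in memory |
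| Theorem 10(b) | $\varepsilon^{-(d+1)/2}\log^{d+2}U$ | $\varepsilon^{-1/2}\log^2U$, worst case | $\varepsilon^{-(d+1)/2}\log^{d+4}U$ |

**Our result.** With Chan's algorithms, having a kernel at all times costs a full query per update. We keep the kernel itself current, in less amortized time than his faster algorithm spends on updating the sketch alone. For $d\ge3$, the dependence on ε is also smaller than that of the linear-space structure [2]. That structure, however, accepts real coordinates and keeps a kernel of optimal worst-case size, while ours is larger by a factor $\varepsilon^{-\gamma}$.

**Our method.** We first allow only deletions, so that the convex hull shrinks. We cover the hull by boxes that are thin in every direction in which they are nearly extreme, and we recurse in each box. A geometric lemma bounds the number of boxes *ever* created, and shows that each point lies in very few of them.

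Each box stores moments of its own points, of lower degree than those of its parent. They are computed from the parent's moments, without access to the points. A deletion then touches only the boxes that contain it. Insertions are buffered.

Several ingredients come from earlier work. The boxes are Macbeath regions up to constant factors. Arya, da Fonseca, and Mount counted such regions for a fixed body [5] and used them recursively to construct static kernels [6]. Our count, like theirs, uses Dudley's projection argument [12]. Lowering the degree to about $\varepsilon^{-1/2}$ with Chebyshev polynomials is an idea of Chan [10], and it accounts for the better ε-exponent in our space bound. We also adapt precision sampling [3] and the multimodular technique of Kedlaya and Umans [15]. Our contribution is the cover of a shrinking body and its implementation by local moments.

**Conventions.** The dimension $d\ge2$ is constant, and $0<\varepsilon,\delta\le1/2$. At most $n$ points, counted with multiplicity, are present at any time. We assume $n,\ 1/\varepsilon,\ \log(1/\delta)\le U^{O(1)}$ and use a RAM with $\Theta(\log U)$-bit words. The stream is independent of our random choices. Time bounds exclude a one-time initialization that is polynomial in $1/\varepsilon$, $\log U$, and $\log(1/\delta)$.

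## 2 Kernels under Deletions

To avoid degeneracies, replace each point $s$ by the *cluster* $Rs,Rs+e_1,\dots,Rs+e_d$, for an integer $R=U^{O(1)}$. The points of a cluster are always inserted, moved, and deleted together.

For large enough $R$, an ε-kernel of the clusters gives a $2\varepsilon$-kernel of the original set $S$. Indeed, only vectors $\xi$ parallel to the affine hull of $S$ matter. For these, $w(S,\xi)\ge U^{-O(1)}\|\xi\|$, because independent integer vectors have Gram determinant at least 1. The perturbation changes widths by at most $2\|\xi\|/R$ in the original units. We rename the parameters accordingly.

▶ **Problem 1.** *Given a multiset $S\subset[U]^d$ made of clusters, maintain under deletions a subset $Q\subseteq S$ such that, while $S$ is nonempty,*
$$\max_{q\in Q}\xi\cdot q\ \ge\ \max_{s\in S}\xi\cdot s-(\varepsilon/2)\,w(S,\xi)\qquad\text{for all }\xi .$$

If a set is split into parts, then the union of such subsets, one for each part, is an ε-kernel.

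Fix a large constant integer $h\ge d+2$, and put
$$E=\lceil128d(5d+9)\,\varepsilon^{-1/h}\rceil,\qquad \Delta=1/E .$$
The notation $O^*$ hides a factor $E^{O(1)}$ whose exponent depends only on $d$. Constant factors may depend on $h$. Thus $E^h=O(1/\varepsilon)$ and $(\log E)^{O(h)}=O^*(1)$.

### 2.1 Covering a Shrinking Polytope

Let $\mathcal F$ consist of the $O^*(1)$ functions $f(y)=b-a\cdot y$ with $\|a\|_1\le1$, $|b|\le2$, and all coefficients in $\Delta\mathbb Z$. Consider a growing subset $\mathcal G\subseteq\mathcal F$ that contains the functions $2\pm y_i$. The *slack* of $y$ is $\min_{f\in\mathcal G}f(y)$. The points of nonnegative slack form a shrinking polytope $K\subseteq[-2,2]^d$.

Let $x$ have positive slack. The *determinant at $x$* of $f_1,\dots,f_d\in\mathcal G$ is the absolute determinant of the vectors $\nabla f_j/f_j(x)$. Let $V(x)$ be its maximum over all choices. If $f_1,\dots,f_d$ have determinant at least $V(x)/2$, then Cramer's rule expresses every $\nabla f/f(x)$ in these vectors with coefficients in $[-2,2]$. Hence
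$$\left|\frac{f(y)}{f(x)}-1\right|\le2d\max_j\left|\frac{f_j(y)}{f_j(x)}-1\right|\qquad(f\in\mathcal G,\ y\in\mathbb R^d).\tag{1}$$
This is the usual barycentric spanner argument [7].

Let $c>0$ be a sufficiently small rational constant depending on $d$. A *cell* centered at $x$ records the value $V_x=V(x)$ at its birth, and a *basis* $f_1,\dots,f_d$ attaining it. Its *box* is
$$B_x=\{y:\ |f_j(y)/f_j(x)-1|\le c\text{ for all }j\},$$
which has volume $(2c)^d/V_x$. We write $\lambda B_x$ for the box scaled about $x$. Initially, and whenever $\mathcal G$ grows, we run the following.

**Algorithm 1:**
1. kill each cell whose center $x$ has slack below $\Delta/2$ or has $V(x)>2V_x$
2. while some point of $(c\Delta/4)\mathbb Z^d$ has slack at least $\Delta$ and lies outside $\frac14B_x$ for all live cells, create a cell centered there

▶ **Lemma 1.** *Algorithm 1 takes $O^*(1)$ total time and has the following properties.*

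*(a) Every point of slack at least $2\Delta$ lies in $\frac12B_x$ for some live cell.*

*(b) For a live cell, $f(x)/2\le f\le3f(x)/2$ on $B_x$ for all $f\in\mathcal G$. In particular, $B_x\subseteq K$.*

*(c) Each point lies in $O(\log E)$ of the boxes ever created.*

*(d) At any time $O(E^{(d-1)/2}\log E)$ cells are live, and $O(E^{(d+1)/2}\log E)$ cells are ever created.*

**Proof.** There are $O^*(1)$ changes to $\mathcal G$, candidate centers, and candidate bases, so brute force meets the time bound.

For (a), move to the nearest grid point. Each function changes by at most $c\Delta/4$, so the grid point lies in some live $\frac14B_x$. Since $f_j(x)\ge\Delta$, the original point lies in $\frac12B_x$. Part (b) follows from (1).

For (c), note that $4^{-d}\le V_x\le E^d$. Divide the cells into $O(\log E)$ *groups*, within each of which $V_x$ varies by a factor of at most 1.1. We show that a point $p$ lies in $O(1)$ boxes of each group.

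Take two such cells, with $x$ born before $x'$, and consider the moment when $x'$ is born. By (1), $f(p)=(1\pm O(c))f(x')$ for all $f\in\mathcal G$. So $p$ has positive slack, and $V(p)=(1\pm O(c))V_{x'}$. The basis of $x$ has determinant $(1\pm O(c))V_x\ge V(p)/2$ at $p$. We may therefore apply (1) *at $p$* with that basis, obtaining
$$f(x)=(1\pm O(c))f(p)=(1\pm O(c))f(x')\qquad(f\in\mathcal G).$$
Thus $x$ has slack at least $\Delta/2$, and $V(x)\le2V_x$. Slack only decreases and $V$ only increases, so $x$ is still live. Consequently $x'\notin\frac14B_x$, and some $f\in\mathcal G$ has $|f(x')-f(x)|\ge cf(p)/8$.

Define a norm by $\|z\|_*=\max_j|\nabla f_j\cdot z|/f_j(p)$, using the basis of the oldest cell of the group that contains $p$. As just shown, (1) applies at $p$ to this basis when $x'$ is born. Therefore $\|x'-x\|_*\ge c/(16d)$, while all the centers lie within $O(c)$ of $p$ in this norm. A packing argument proves (c).

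For (d), consider a cell $x$ at a moment when it is live. The affine functions that are nonnegative on $K$ and equal to 1 at $x$ form a $d$-dimensional convex body. Let $g_x$ be its centroid. A convex body $A$ with centroid at the origin contains $-A/d$. So for every member $g$, the function $((d+1)g_x-g)/d$ is also a member, and $g\le(d+1)g_x$ on $K$. Taking $g=f_j/f_j(x)$ for each $j$ gives
$$\operatorname{vol}\{y\in K:\ g_x(y)\le4\}\le(4d+4)^d/V_x.\tag{2}$$

Write $g_x(y)=1-\rho\,u\cdot(y-x)$, with $u$ a unit vector and $\rho\ge0$. The ball of radius $\Delta/2$ about $x$ lies in $K$, so $\rho\le2E$. Let $\sigma\le1$ be the largest power of 2 with $\rho\sigma\le1$. Then $\sigma\ge\Delta/4$.

The ray from $x$ in direction $u$ meets $\partial[-3,3]^d$ at a point $x+ru$ with $r\ge1$. Let $z$ be the nearest point of a fixed $\sqrt\sigma$-net of this boundary, of size $O(\sigma^{-(d-1)/2})$. The *type* of the cell consists of $\sigma$, $z$, and its group. Writing $z=x+ru+e$ with $\|e\|^2\le\sigma$, we have for every $y$
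$$\|z-y\|^2-\|z-x\|^2=\|y-x\|^2-2(ru+e)\cdot(y-x)\ge-2r\,u\cdot(y-x)-\sigma .$$

Now consider the cells $x'$ of the same group that satisfy
$$B_{x'}\subseteq K\quad\text{and}\quad\|z-x'\|^2\le\|z-x\|^2+\sigma.\tag{3}$$
For these, $g_x(x')\le1+\rho\sigma\le2$. Since $B_{x'}$ is symmetric about $x'$ and $g_x\ge0$ on it, $g_x\le4$ on all of $B_{x'}$. These boxes have volume $\Omega(1/V_x)$ and constant overlap, so by (2) there are $O(1)$ of them.

To count live cells, compute all types at the present moment. In each type, choose the center $x$ farthest from $z$. Then (3) holds for the entire type.

To count all cells, compute each type at birth, and subdivide it according to $\lfloor\|z-x\|^2/\sigma\rfloor$, which takes $O(1/\sigma)$ values. In each class, choose the oldest cell. Because $K$ shrinks, (3) holds for the entire class. Summing over $\sigma$, $z$, and the groups proves both bounds. ◀

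### 2.2 A Tree of Boxes

We apply the cover recursively, in a tree with levels $0,\dots,h$. Each node $v$ has a box, affine *local coordinates* $y$ in which that box is $[-1,1]^d$, and its own growing set $\mathcal G_v\subseteq\mathcal F$ containing the functions $2\pm y_i$. The root box contains $S$.

The children of a node at level less than $h$ are its live cells. A child has local coordinates $y'_j=(f_j(y)/f_j(x)-1)/c$. When a cell dies, its subtree is discarded.

A point *belongs* to $v$ if it lies in all boxes on the path to $v$. A point of $S$ is a *core point* of $v$ if it lies in the half-size boxes of all nonroot nodes on that path. We require two invariants.

- **(I1)** Each $f\in\mathcal G_v$ is at least $2\Delta$ at every core point of $v$.
- **(I2)** For each $f\in\mathcal F\setminus\mathcal G_v$, the node stores a *witness*: a point of $S$ that belongs to $v$ and has $f<5\Delta$.

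The output $Q$ is the set of all witnesses, kept in a search tree with reference counts.

The root starts with coordinates $y=s/U$. Call it *loose* if its set $\mathcal G$ contains functions $f=b-a\cdot y$ and $b'+a\cdot y$ with $\|a\|_1\ge1/2$ and $b+b'\le1/(16d)$. While $S$ is nonempty and the root is loose, we *restart*:

1. pick $i$ with $|a_i|\ge1/(2d)$, and replace the coordinate $y_i$ by $8d\,f(y)$
2. round the coefficients of this coordinate, as a function of $s$, to multiples of $1/(CU^{d+1})$ for a large integer constant $C$
3. build a new tree

▶ **Lemma 2.** *Under (I1), there are $O(\log U)$ restarts, and all local coordinates have $O(\log U)$-bit rational coefficients. Whenever (I2) also holds, $Q$ meets the requirement of Problem 1.*

**Proof.** At a restart, (I1) gives $0\le8d\,f\le1/2$ on $S$. So the new box contains $S$, even after rounding. Since $S$ contains a cluster, the linear part of the root's coordinate map always has entries in $[-2,2]$, and its absolute determinant is $O(1)$. This determinant starts at $U^{-d}$. Line 1 multiplies it by at least 4, and line 2 changes it by less than $U^{-d}$. This bounds the number of restarts. Every other coordinate map is the root's composed with at most $h$ maps having $O(\log E)$-bit coefficients.

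Now fix a direction $\xi$. At any node, express $\xi$ in local coordinates, scale it so that $\|\xi\|_1=1$, and round it toward zero to $a\in\Delta\mathbb Z^d$. The node's box then has width 2, and $\|a-\xi\|_1\le d\Delta$.

At the root, take the smallest $b,b'\in\Delta\mathbb Z$ for which $b-a\cdot y$ and $b'+a\cdot y$ are at least $5\Delta$ on $S$. By (I2), both functions are in $\mathcal G$. As the root is not loose,
$$1/(16d)<b+b'\le w(S,\xi)+(2d+12)\Delta .$$
Hence the root box has width at most $64d\,w(S,\xi)$.

Let $p\in S$ be extreme along $\xi$. We descend through nodes for which $p$ is a core point. At a node above level $h$, choose $f=b-a\cdot y\in\mathcal F$ with $(2d+5)\Delta\le f(p)<(2d+6)\Delta$.

- If $f\notin\mathcal G_v$, its witness $s$ has $a\cdot(s-p)>2d\Delta$. Then $\xi\cdot s>\xi\cdot p$, which is impossible.
- So $f\in\mathcal G_v$. By (I1) and Lemma 1(a), $p$ is a core point of a child. By Lemma 1(b), $0\le f\le3f(p)$ on the child's box. That box has width at most $3f(p)+4d\Delta\le(10d+18)\Delta$ along $\xi$.

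Each step multiplies the width of the box by at most $(5d+9)\Delta$. We thus reach a box at level $h$ of width at most $(\varepsilon/2)w(S,\xi)$. There, (I1) excludes the zero function from $\mathcal G_v$, and its witness is the required point. ◀

Applying Lemma 1 level by level gives three counts for each tree.

- **(T1)** There are $O^*(\varepsilon^{-(d-1)/2})$ live nodes and witnesses.
- **(T2)** At level $j$, only $O^*(E^{j(d+1)/2})$ nodes are ever created.
- **(T3)** Each point belongs to $O^*(1)$ of the nodes ever created.

### 2.3 First Version: Stored Points

▶ **Theorem 3.** *If the initial $N$ points are stored, Problem 1 can be solved deterministically with $|Q|=O^*(\varepsilon^{-(d-1)/2})$, in $O^*(N\log U)$ total time and $O^*(N)$ space.*

**Proof.** Each node lists the points that belong to it. For each $f\in\mathcal F$, it also keeps the sublist on which $f<5\Delta$. We put $f$ in $\mathcal G_v$ when this sublist is empty, and otherwise use its first element as the witness. A new child scans its parent's list. A deletion follows pointers to all occurrences of the point.

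A node born with an empty list has no children, and we charge it to its parent. Any other node costs $O^*(1)$ per point of its initial list. The bounds follow from (T1), (T3), and Lemma 2. ◀

## 3 Implementing the Tree via Moments

We now replace the lists by sums over the points. We need to extract witnesses from such sums, compute the sums quickly, and restrict them to a child's box.

### 3.1 Finding a Witness

Fix a binary linear code $\chi$ for $[U]^d$, of length $O(\log U)$ and constant relative distance $\eta>0$ [14]. We prefix each codeword with the bits of the point itself.

Let $\lambda(s)$ be the number of leading zeros of a pairwise independent uniform hash value of $\Lambda=\log_2n+O(1)$ bits. Put $\omega(s)=4^{\lambda(s)}$, so that $1\le\omega\le\omega^*=4^\Lambda=O(n^2)$. A *sampler* consists of the weight functions $\omega$ and $\omega\chi_i$, for all positions $i$. Using matrices over $\mathbb F_2$, both $\chi$ and the hash can be evaluated in $O(\log U)$ time.

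▶ **Lemma 4.** *Fix values $z_s\ge0$, at most $n$ of them nonzero, with sum at least $30/\eta$. Given $A=\sum_s\omega(s)z_s$ and all $A_i=\sum_s\omega(s)\chi_i(s)z_s$ to within $\pm1$, a decoder returns a point with probability $\Omega(1)$. Any returned point $s$ satisfies $\omega(s)z_s>A/2$.*

**Proof.** The ratios $A_i/A$ are known to within $\eta/10$. Round them to bits. Return $s$ if these bits form $\chi(s)$ and no ratio moved by more than $\eta/4$. In that case, the weighted average relative distance from $\chi(s)$ is below $\eta/2$, so $s$ carries more than half of $A$. Conversely, a point that carries a $1-\eta/10$ fraction of $A$ is returned.

Scale the values so that the numbers $a_s=\sqrt{z_s}$ sum to 1. Let $H=\sqrt{160/\eta}$, and take $2^\Lambda\ge2nH$. If $a_s\ge1/(2n)$, then $\omega(s)z_s\ge H^2$ with probability at least $a_s/(2H)$. Conditioned on this event, pairwise independence gives, for $t\ne s$,
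$$\mathbb E\min\{1,\omega(t)z_t/16\}\le\int_0^1\frac{a_t}{4\sqrt x}\,dx=a_t/2 .$$
By Markov's inequality, the other points then contribute less than 16 in total with probability at least $1/2$. In that case $s$ carries the required fraction. These events are disjoint for different $s$, and the eligible $a_s$ sum to at least $1/2$. The success probability is therefore at least $1/(8H)$. ◀

We use $L=O(\log(1/\varepsilon\delta))$ independent samplers and also the constant weight 1. This makes $O(L\log U)$ weight functions in all.

### 3.2 Computing with Moment Tables

A *table of degree $m$* lists the weighted sums of all monomials of degree at most $m$. We view it as a linear functional $\Phi$ on polynomials. Throughout, $\log U\le m\le U^{O(1)}$, and $\tilde O$ hides powers of $\log m$. Integer multiplication, simultaneous modular reduction, and Chinese remaindering take near-linear time in the bit length [13].

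▶ **Lemma 5.** *Suppose a table has $O(m\log U)$-bit entries over a common denominator of that length. Each of the following can be done exactly in $\tilde O(m^{d+1}\log U)$ time and $O(m^{d+1})$ words:*

*(a) making an invertible affine change of coordinates with $O(\log U)$-bit rational coefficients;*

*(b) forming the table of $P\mapsto\Phi(\beta(y_i)P)$, of degree $m-\deg\beta$, where the coefficients of $\beta$ have the same form as the entries.*

**Proof.** An affine map factors into $O(1)$ permutations, scalings, and shears $y_i\mapsto y_i+\tau u$, where $u$ is 1 or another coordinate. For a monomial $\nu$ in the remaining coordinates,
$$\Phi\big(\nu u^{k-j}(y_i+\tau u)^j\big)=\sum_t\binom jt\tau^{j-t}\,\Phi(\nu u^{k-t}y_i^t).$$
For fixed $\nu$ and $k$, this is a convolution after scaling by factorials. When $u=1$, one value of $k$ per monomial $\nu$ suffices. A shear thus takes $O(m^{d-1})$ convolutions of length $O(m)$, and so does (b). After clearing denominators, each convolution is a product of $O(m^2\log U)$-bit integers. ◀

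The next lemma applies the method of Kedlaya and Umans [15] to summation instead of evaluation.

▶ **Lemma 6.** *Consider $N\le U^{O(1)}$ points $s_t\in\mathbb Z^d$ of $O(\log U)$ bits, with $O(m)$-bit integer weights $z_t$ and bit vectors $\chi_t$ of length $O(\log U)$. All sums $\sum_tz_t\chi_{t,i}s_t^\alpha$ with $|\alpha|\le m$ can be computed in*
$$O\big((N+m^d\log U)\,m^{1+3/h}\log U\big)$$
*time, using $O(m^{d+1}\log U)$ words of working space.*

**Proof.** Process the points in batches of $N_0=m^d\lceil\log U\rceil$. The answers have $O(m\log U)$ bits, so it suffices to find them modulo every prime $p$ up to $O(m\log U)$. First reduce the weights modulo all these primes. Packed into words, the residues of the weights and of the answers fit in the stated space.

Fix $p$, and let $r=\lceil(m+1)^{1/h}\rceil$. Map each point $s$ to the vector $\hat s\in[p]^{hd}$ with entries $s_l^{r^j}\bmod p$, for $1\le l\le d$ and $0\le j<h$. Then $s^\alpha\equiv\hat s^{\hat\alpha}\pmod p$, where $\hat\alpha\in[r]^{hd}$ lists the base-$r$ digits of $\alpha$. The integers
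$$\sum_t(z_t\bmod p)\,\chi_{t,i}\,\hat s_t^{\hat\alpha}$$
have only $O(r\log m)$ bits. We find them modulo every prime $q$ up to $O(r\log m)$.

For each $q$, build a histogram of the vectors $\hat s_t\bmod q$. It has $q^{hd}=\tilde O(m^d)$ bins. A bin holds one $O(\log m)$-bit counter for each $i$, and these pack into $O(\log m)$ words. Spread the bits of $\chi_t$ into this format once per point. Adding $(z_t\bmod p)\chi_t$ to a bin then takes $\tilde O(1)$ time.

For each $i$, summing out one variable at a time turns the histogram into all $r^{hd}=O(m^d)$ moments modulo $q$, in $\tilde O(m^dr)$ time. Including all $q$ and the Chinese remaindering, one prime $p$ costs $\tilde O(N_0r^2)$ time and $\tilde O(N_0r)$ reusable space. Summing over $p$ and reconstructing the answers proves the lemma. ◀

### 3.3 Final Version: Local Moments

Let $T_k$ be the Chebyshev polynomial of degree $k$. We use the following classical facts [17].

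- We have $|T_k|\le1$ on $[-1,1]$, and $T_k(\cosh\theta)=\cosh k\theta$. In particular, $T_k(1+\Delta)\ge\frac12(1+\sqrt\Delta)^k$, and $T_k(t)^d\le T_{dk}(t)$ for $t\ge1$.
- A polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded by $T_k(t)$ at each $t\ge1$, and its coefficients are at most $2^{O(k)}$ in absolute value.
- (Jackson's theorem.) An even, $2\pi$-periodic, $\ell$-Lipschitz function is within $O(\ell/k)$ of a degree-$k$ polynomial in $\cos\theta$.

▶ **Lemma 7.** *For $\Delta\le a\le4$ and an integer $W\ge1$, there is a polynomial $\beta_a:[0,6]\to[0,1]$ of degree $O(W\sqrt E)$ such that, on this interval,*
$$\beta_a(t)\ge1-2^{-W}\ \text{ if }|t/a-1|\le c/2,\qquad \beta_a(t)\le2^{-W}\ \text{ if }|t/a-1|\ge c .$$
*Its coefficients are $O(W\sqrt E)$-bit dyadic rationals, and it can be evaluated with $O(\sqrt E+W^{1/h})$ arithmetic operations.*

**Proof.** Take the trapezoidal function that is 1 on the first region and 0 on the second. Under $t=3(1-\cos\theta)$ we have $|dt/d\theta|\le\sqrt{6t}$, so this function is $O(\sqrt E)$-Lipschitz in $\theta$. Apply Jackson's theorem, contract the result slightly toward $1/2$, and round its coefficients to $O(\sqrt E)$ bits. This gives a polynomial of degree $O(\sqrt E)$ with values in $[0,1]$ and error at most $1/16$.

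Let $r=\lceil W^{1/h}\rceil$ and $J(u)=\Pr[\mathrm{Bin}(4r+1,u)>2r]$. Then $J(1-u)=1-J(u)$, and $J(u)\le2^{4r+1}u^{2r+1}\le u^r$ for $0\le u\le1/16$. Composing with $J$ a total of $h$ times reduces the error on the two regions below $2^{-W}$. It multiplies the degree by $(4r+1)^h=O(W)$. ◀

**Parameters.** Each level of the tree has a degree $m$, determined from the degree $m'$ of the next level by
$$W=C_1m'\lceil\log E\rceil,\qquad M=C_2W\lceil\sqrt E\rceil,\qquad m=2M .$$
At level $h$ we use $m'=\lceil C\log U\rceil$, with $C$ a large constant. The constant $C_1$ is chosen in Lemma 8. We take $C_2$ large enough that $M\ge d\deg\beta_a$ and $T_M(1+\Delta)\ge2^W$. The root has degree $D=O^*(\varepsilon^{-1/2}\log U)$, and level $j$ has degree at most $D/E^{j/2}$. By (T2), summing over all nodes ever created in one tree gives
$$\sum_vm_v^{d+1}=O^*(D^{d+1}).\tag{4}$$

**What a node stores.** Give each node $v$ a function $\pi_v$ with values in $[0,1]$ that vanishes at points not belonging to $v$. At the root, $\pi_v=1$ on the box. For a child $v'$ with center $x$ and basis $f_1,\dots,f_d$, let
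$$\pi_{v'}=\pi_v\cdot P_x\cdot\mathbf 1_{B_x},\qquad\text{where}\quad P_x(y)=\prod_{j=1}^d\beta_{f_j(x)}(f_j(y)).$$
By Lemma 7, $\pi_v\ge1/2$ at the core points of $v$.

Let $\mu(s)$ be the current multiplicity of $s$. For each weight function $\omega$ of Section 3.1, the node stores the table
$$\sum_s\omega(s)\mu(s)\pi_v(s)\,y(s)^\alpha\qquad(|\alpha|\le m)$$
as of its birth, with error at most $2^{-C_0m}$ per entry. The constant $C_0$ is also chosen in Lemma 8.

The node lists the points belonging to it that have been deleted since its birth. When it creates a child, it first computes its current tables by subtracting this list with Lemma 6. For this we clear the denominators of the coordinates and round $\pi_v$ to $O(m)$ bits. The resulting error is at most $2\cdot2^{-C_0m}$.

**Tests and witnesses.** Define
$$\psi(t)=T_M\big(1+(5\Delta-t)/3\big)^2 .$$
Then $\psi\le1$ on $[5\Delta,3]$, and $\psi(t)\ge2^{2W}$ for $t\le2\Delta$. For each $f\in\mathcal F$, put $z_s=\mu(s)\pi_v(s)\psi(f(y(s)))$. The node maintains $\sum_s\omega(s)z_s$ to within $\pm1$ for every weight function. It initializes these sums from its tables, and subtracts the term of each deleted point immediately.

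Let $\vartheta=\lceil40n\omega^*/\eta\rceil$. We put $f$ in $\mathcal G_v$ as soon as the computed *unweighted* sum is at most $\vartheta$. From then on,
$$\sum_s\mu(s)\pi_v(s)\psi(f(y(s)))\le\vartheta+1.\tag{5}$$
The functions $2\pm y_i$ enter at birth. A core point with $f<2\Delta$ would contribute at least $2^{2W-1}>\vartheta+1$, so (I1) always holds.

For $f\notin\mathcal G_v$, we run the decoder of Lemma 4 on all samplers, at birth and whenever the sums change. A returned point has $\omega(s)z_s>(\vartheta-1)/2>n\omega^*$. This forces $\mu(s)>0$, $\pi_v(s)>0$, and $\psi(f(y(s)))>1$. The point is therefore a valid witness.

It remains to create children. The indicator $\mathbf 1_{B_x}$ is not a polynomial, and $P_x$ can be huge where some $f_j$ is negative. Inequality (5) shows that such points have too little weight to matter.

▶ **Lemma 8.** *For suitable constants $C_0$ and $C_1$, each table of a new child can be computed with error at most $2^{-C_0m'}$ from the corresponding current table of its parent, in $\tilde O(m^{d+1}\log U)$ time.*

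**Proof.** Apply the parent's table to the polynomials $P_x(y)\,(y')^\alpha$ for $|\alpha|\le m'$, and round the results. These polynomials have degree at most $M+m'\le m$. Each factor of $P_x$ depends on just one child coordinate, so Lemma 5 gives the time bound.

First consider the error from omitting $\mathbf 1_{B_x}$. Let $y\in[-1,1]^d\setminus B_x$ and $t=\min_jf_j(y)$. If $t\ge0$, then $P_x(y)\le2^{-W}$ by Lemma 7. If $t<0$, the facts on Chebyshev polynomials give
$$|P_x(y)|\le T_M(1-t/3)\le\sqrt{\psi(t)}\le2^{-W}\psi(t).$$
Every $f_j$ is in $\mathcal G_v$ and so satisfies (5). Also, $\|y'\|_\infty=O(E)$ on the parent's box. This error is therefore at most
$$\omega^*\cdot O(E)^{m'}\cdot2^{-W}\big(n+d(\vartheta+1)\big).\tag{6}$$

Next consider the error inherited from the parent. In the monomials of $y$, the polynomials $P_x(y)(y')^\alpha$ have coefficients of total absolute value at most $2^{C_3m}$. So do the polynomials $\psi(f(y))$. Here $C_3$ depends only on $d$, because $m'\log E\le m$.

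Choose $C_0$ much larger than $C_3$. The inherited error $2\cdot2^{(C_3-C_0)m}$ is then below $2^{-C_0m'}/4$. The same bound shows that the initial test sums are accurate enough. Finally, choose $C_1$ so large that (6) is below $2^{-C_0m'}/4$. Rounding to $O(m')$ bits completes the computation. ◀

The error (6) is incurred once, at birth. Afterward the child can ignore all deletions outside its box, because they do not change the sums that it approximates.

▶ **Theorem 9.** *Given the exact degree-$D$ tables of $S$ for all weight functions, Problem 1 can be solved for $N$ deletions with $|Q|=O^*(\varepsilon^{-(d-1)/2})$, using*

- *$O^*\big((N+D^d\log^2U)\,D^{1+3/h}L\log U\big)$ total time, and*
- *$O^*(N+D^{d+1}L\log U)$ words of space.*

*At any fixed moment, the error probability is at most $\delta$.*

**Proof.** The sets $\mathcal G_v$, the tree, and the values $z_s$ depend only on the stream and the unweighted tables. They are thus independent of the samplers. By Lemma 4, (T1), and a union bound, (I2) holds at a given moment with probability at least $1-\delta$. Lemma 2 then gives correctness.

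The expansions of all $\beta_a$ and $\psi(f(y))$ are precomputed, as there are only $O^*(1)$ of them. At the start and at each restart, we bring the exact tables up to date by Lemma 6 and convert them to root coordinates by Lemma 5.

Each node creates $O^*(1)$ children. Apart from work proportional to its list of deletions, it costs $O^*(m^{d+1+3/h}L\log^2U)$ time, by Lemmas 6 and 8. Summing by (4) over the $O(\log U)$ trees gives the second term of the time bound.

By (T3), a deleted point visits $O^*(1)$ nodes. At each, we evaluate $\pi_v$ by Lemma 7 and $\psi$ by the doubling formulas for Chebyshev polynomials. Intermediate values and error amplification are $2^{O(D)}$, so $O(D)$-bit fixed-point arithmetic suffices. This takes $O^*(D^{1+2/h})$ time. Updating and decoding the sums takes $O^*(L\log U)$ additions and comparisons of $O(D)$-bit numbers, which is $O^*(LD)$ time. The point later takes part in $O^*(1)$ calls to Lemma 6 per sampler, with its weight recomputed each time. This gives the first term.

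The lists take $O^*(N)$ words. The tables, sums, and working storage take $O^*(D^{d+1}L\log U)$ words, by (4) and Lemmas 5 and 6. ◀

## 4 Application to Dynamic Streams

We now allow insertions. Divide the stream into phases of $N=D^d\lceil\log U\rceil^2$ updates. The points present at the start of a phase form the *base*. We hold its exact tables and handle it by Theorem 9.

Points inserted during the phase are stored in a buffer with a dictionary. A deletion removes a buffered copy of the point if one exists. Otherwise the point must be in the base, and we delete it there.

We divide the buffer into $h$ parts by the method of Bentley and Saxe [8], and handle each part by Theorem 3. Let $r=\lceil N^{1/h}\rceil$. At the $t$-th insertion of the phase, take the largest $j\le h$ with $r^{j-1}\mid t$. Merge the new cluster and parts $1,\dots,j$ into a new part $j$, which has $O(r^j)$ points. The amortized cost is $O^*(r\log U)=O^*(D\log U)$.

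The output is the union of the subsets for the base and the $h$ parts. At the end of the phase, we use Lemma 6 to bring the exact tables up to date, and we empty the buffer.

The first base is empty, and the fixed cost of each later base is charged to the preceding phase. The amortized update time is thus $O^*(D^{1+3/h}L\log U)$, and the space is $O^*(D^{d+1}L\log U)$.

If kernels are wanted only on request, we can keep just the exact tables. Collect updates in batches of $D^d\lceil\log U\rceil$, and spread the work of Lemma 6 for each batch over the arrival of the next. The same update bound then holds in the worst case. A query finishes the pending batches and applies Theorem 9 with no deletions, in $O^*(D^{d+1+3/h}L\log^3U)$ time.

Substituting $D=O^*(\varepsilon^{-1/2}\log U)$ and $E=O(\varepsilon^{-1/h})$, and taking $h$ large enough, proves our main result.

▶ **Theorem 10.** *Let $d\ge2$ and $\gamma>0$ be constants. Consider a strict turnstile stream in $[U]^d$ that is independent of the algorithm's random choices, with $n,\ 1/\varepsilon,\ \log(1/\delta)\le U^{O(1)}$. After initialization, and using*
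$$O\big(\varepsilon^{-(d+1)/2-\gamma}\log^{d+2}U\,\log(1/\delta)\big)$$
*words of space, we can do either of the following.*

*(a) Explicitly maintain an ε-kernel of size $O(\varepsilon^{-(d-1)/2-\gamma})$ after every update, in*
$$O\big(\varepsilon^{-1/2-\gamma}\log^{2+\gamma}U\,\log(1/\delta)\big)$$
*amortized time per update.*

*(b) Achieve the same update time in the worst case, and compute such a kernel on request in $O(\varepsilon^{-(d+1)/2-\gamma}\log^{d+4+\gamma}U\,\log(1/\delta))$ time.*

*The output is always a subset of the current points. At any fixed moment, it is an ε-kernel with probability at least $1-\delta$.*

The extra factor $\varepsilon^{-\gamma}$ in the size can be removed on request. Arya, da Fonseca, and Mount [6] compute an ε-kernel of size $O(\varepsilon^{-(d-1)/2})$ for $k$ points with $O(k\log(1/\varepsilon)+\varepsilon^{-(d-1)/2-\gamma})$ real-RAM operations. Apply their algorithm to the set maintained in (a), with ε and γ halved. This gives a kernel of optimal worst-case size in $O(\varepsilon^{-(d-1)/2-\gamma})$ such operations, independently of $U$.
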